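# Multi-Round DRDA under Fixed Regularization: Doubly Exponential Horizon Dependence in Well-Conditioned Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many rounds Divergence-Regularized Discounted Aggregation (DRDA) can need in finite-horizon two-player zero-sum Markov games (MGs), when every round is solved exactly under a fixed regularization parameter $\epsilon$. For every $\epsilon\in(0,1]$ and discount factor $\gamma\in(0,1]$, we construct MGs with horizon $2k+1$, two states per stage, and rewards in $[-100,100]$ in which DRDA, started from the uniform policy, still has NashConv at least $30$ at some round $l\ge2^{2^k}$. The stage games have unique equilibria and are copies of three matrices that do not depend on $k$. For small $\gamma$, the games are also globally $\lambda$-hypomonotone with $\lambda<\epsilon$. For $\gamma=1$, the bound also holds with integer rewards and at most three actions, after adding a number of stages that depends only on $\epsilon$. Conversely, we prove that multi-round DRDA converges linearly, for every $\epsilon>0$, in every finite-horizon zero-sum MG whose stage games have unique equilibria. For bounded conditioning, the time constant is at most doubly exponential in the horizon, so this order of growth is tight.

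## 1 INTRODUCTION

Divergence regularization makes learning dynamics in games converge, but it moves their rest point away from Nash equilibrium (NE). A common remedy keeps the regularization strength fixed and repeatedly replaces the base policy with the latest solution (Perolat et al., 2021; Sokota et al., 2023; Abe et al., 2024). Lu et al. (2025) combine this idea with on-policy action values to obtain multi-round DRDA. They show that a single round converges linearly when $\epsilon$ exceeds the hypomonotonicity constant $\lambda$ of the game. They also show that, under a uniqueness assumption, any limit of the rounds is an NE. Their experiments display near-exponential convergence across rounds in normal-form games and fast progress in a zero-sum MG. They leave open when the rounds converge, and hence how fast.

Slow convergence is known for related methods. Cai et al. (2024) show that optimistic multiplicative weights can have a constant gap after $\Omega(1/\delta)$ iterations in a $2\times2$ zero-sum game, because accumulated scores are forgotten slowly. Cai et al. (2025) obtain lower bounds for a random iterate. The game of Cai et al. (2024) is ill-conditioned, with an equilibrium probability of order $\delta$. In a fixed matrix game with a unique equilibrium, the method converges linearly (Wei et al., 2021). In potential games, Anagnostides et al. (2026) prove an exponential lower bound for Follow the Regularized Leader, and a bound doubly exponential in the number of players for fictitious play. In Markov decision processes, Li et al. (2023) show that the delays of softmax policy gradient compound doubly exponentially along a chain of states. That obstruction disappears under KL-proximal updates (Agarwal et al., 2021). Zero-sum MGs also admit polynomial last-iterate guarantees when the regularization is tuned to the target accuracy (Cen et al., 2023).

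These results leave room for a polynomial bound on multi-round DRDA in well-conditioned zero-sum MGs. We show that even a singly exponential bound is false. Our construction uses three earlier ideas. Slow forgetting comes from Cai et al. (2024), and compounding along a chain comes from Li et al. (2023). From Bailey & Piliouras (2019) we take the observation that a rotation in matching pennies takes time proportional to the energy while changing the energy by only $O(1)$. The new ingredient is a fixed pair of stage games that turns a value error lasting $N$ rounds into one of the same amplitude lasting $\Omega(N^2)$ rounds, however heavily the error is discounted.

The contributions are as follows:

- For fixed $\epsilon,\gamma\in(0,1]$, exact rounds, and uniform initialization, we prove a lower bound doubly exponential in the horizon for zero-sum MGs whose conditioning does not depend on the horizon (Theorem 2). Versions of the bound hold for the last, best, and averaged policy.
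- For small $\gamma$, the hard games satisfy both the hypomonotonicity and the uniqueness assumptions of Lu et al. (2025) (Proposition 1). These assumptions therefore cannot yield an efficient bound on the number of rounds.
- In finite-horizon zero-sum MGs with unique stage equilibria, we prove that the rounds converge linearly for every $\epsilon>0$ (Theorem 1). This answers the convergence question for that class and shows that the doubly exponential order is tight.

## 2 PRELIMINARIES

### 2.1 ZERO-SUM MARKOV GAME

**Definition 1.** *A **zero-sum MG with horizon $T$** has a finite state set $S=S_1\cup\dots\cup S_T$ and a discount factor $\gamma\in(0,1]$. At a state $s$ of level $S_t$, the players simultaneously choose actions $a,b$ from finite sets, and player 2 pays $r_s(a,b)$ to player 1. Play then moves to a random state of $S_{t-1}$, or ends if $t=1$.*

Levels count the remaining steps. Appending an absorbing zero-reward state turns a game with $\gamma<1$ into an infinite-horizon discounted MG.

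### 2.2 VALUES & CONDITIONING

**Values.** A joint policy $\pi$ specifies a pair of mixed actions $z=(x,y)$ at each state. Its action values and values satisfy
$$Q_\pi(s)(a,b)=r_s(a,b)+\gamma\,\mathbb E[V_\pi(s')\mid s,a,b],\qquad V_\pi(s)=x^\top Q_\pi(s)y .$$
We write $Q^*,V^*$ for their minimax counterparts and call $Q^*(s)$ the *stage game* at $s$.

**Gap & NashConv.** For a matrix $A$, let $\mathrm{gap}_A(z)=\max_a(Ay)(a)-\min_b(A^\top x)(b)$. Let $\mathrm{NashConv}_s(\pi)$ be the sum of the players' best-response gains when play starts at $s$. Under an initial distribution, NashConv is the corresponding average of these quantities.

**Lemma 1.** $\mathrm{gap}_{Q^*(s)}(\pi(s))\le \mathrm{NashConv}_s(\pi)\le 2T\max_{s'}\mathrm{gap}_{Q^*(s')}(\pi(s'))$.

**Definition 2.** *A matrix $A$ with a unique equilibrium $z^*=(x^*,y^*)$ is **$\kappa$-conditioned** if:*

- *its entries have absolute value at most $\kappa$;*
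- *every positive coordinate of $z^*$ is at least $1/\kappa$;*
- *every action outside the support loses at least $1/\kappa$ against the opponent's equilibrium strategy;*
- *$\|z-z^*\|_1\le\kappa\,\mathrm{gap}_A(z)$ for all $z$.*

*An MG is $\kappa$-conditioned if all its stage games are.*

Every matrix with a unique equilibrium is $\kappa$-conditioned for some finite $\kappa$. The third property is strict complementarity (Goldman & Tucker, 1956), and the fourth is the error bound for linear inequalities (Hoffman, 1952).

### 2.3 MULTI-ROUND DRDA

Single-round DRDA evolves a score by $\dot\zeta=v(\pi)-\zeta$, where $v(\pi)$ is the advantage value and $\pi\propto\pi_{base}\exp(\zeta/\epsilon)$ at each decision point. In multi-round DRDA (Lu et al., 2025, Definition 3), $\pi_l$ is the rest-point policy under $\pi_{base}=\pi_{l-1}$. Write $Q_l=Q_{\pi_l}$ and $V_l=V_{\pi_l}$. At every state, the rest-point condition reads
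$$x_l\propto x_{l-1}\exp(Q_ly_l/\epsilon),\qquad y_l\propto y_{l-1}\exp(-Q_l^\top x_l/\epsilon).\tag{1}$$
Given $Q_l$, these are the saddle-point conditions of the strictly concave-convex function
$$x^\top Q_ly-\epsilon D_{\rm KL}(x\|x_{l-1})+\epsilon D_{\rm KL}(y\|y_{l-1}).$$
Since $Q_l(s)$ depends only on lower levels, every round has exactly one rest point.

We will use the three-point identity (Chen & Teboulle, 1993). If $x_l\propto x_{l-1}e^{u/\epsilon}$, then every distribution $x^\circ$ satisfies
$$\epsilon D_{\rm KL}(x^\circ\|x_l)-\epsilon D_{\rm KL}(x^\circ\|x_{l-1})=\langle x_l-x^\circ,u\rangle-\epsilon D_{\rm KL}(x_l\|x_{l-1}).\tag{2}$$
The divergence between two strategy pairs is the sum over both players. For any sequence, $\Delta f_l=f_l-f_{l-1}$.

## 3 RECTIFIER-OSCILLATOR CHAINS

### 3.1 CONSTRUCTION

Each level contains a state $s_t$ and its mirror image $\bar s_t$. A level is specified by a reward matrix $r$ and a matrix $B$ with entries in $\{-1,0,1\}$. From $s_t$, play moves to $s_{t-1}$ with probability $(1+B(a,b))/2$, and otherwise to $\bar s_{t-1}$. At $\bar s_t$, the players exchange roles and the two successors are exchanged.

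Under uniform initialization, uniqueness in (1) gives $V_l(\bar s_t)=-V_l(s_t)$ by induction. Therefore
$$Q_l(s_t)=r+\gamma V_l(s_{t-1})\,B,\qquad V_l(s_0):=0.\tag{3}$$

Table 1: Level types, with $\mu=\gamma^3$

| Type | Actions | $r$ | $B$ |
|---|---|---|---|
| Rectifier | $a,b\in\{-1,1\}$ | $100ab$ | $(a-b)/2$ |
| Oscillator | $a,b\in\{-1,0,1\}$ | $40ab+\mu[2(a^2-b^2)+a(1-b^2)]$ | $b^2-a^2$ |
| Seed | one good, $m$ bad | $0$ if good, $-40$ if bad | $0$ |
| Toll | good, bad | $0$ if good, $-1$ if bad | $1$ |
| Latch | continue, quit | $0$ if continue, $-40$ if quit | $1$ if continue, $0$ if quit |

In the last three types, player 1 chooses and player 2 has a single action.

**Definition 3.** *Reading upward from level 1, the game $\Gamma_{m,k}$ consists of a seed followed by $k$ pairs (rectifier, oscillator). The game $\Gamma'_{m,k}$ has $\gamma=1$ and consists of $m$ tolls, a latch, and $k$ such pairs.*

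The horizons are $2k+1$ and $m+2k+1$. The second game has integer rewards and at most three actions per player.

An oscillator is matching pennies with an additional action $0$, which we call *abstaining*. Abstaining is unprofitable in equilibrium. A small positive error in the continuation value makes it profitable for both players.

### 3.2 UNIQUENESS & HYPOMONOTONICITY

Lu et al. (2025) assume that the unregularized system, called DA, has a unique rest point. Its rest points correspond to policies that use only actions of maximal advantage. They call a game globally $\lambda$-hypomonotone if
$$\langle\pi-\pi',v(\pi)-v(\pi')\rangle\le\lambda\|\pi-\pi'\|_2^2\quad\text{for all }\pi,\pi'.$$
Here the decision points are the states, and each is counted once.

**Proposition 1.** *The games $\Gamma_{m,k}$ and $\Gamma'_{m,k}$ have a unique DA rest point and are $\kappa$-conditioned for a $\kappa$ that depends only on $\gamma$. For $\gamma<1$, the game $\Gamma_{m,k}$ is globally $\lambda$-hypomonotone with $\lambda=900\gamma/(1-\gamma)^2$.*

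In particular, $\lambda<\epsilon$ whenever $\epsilon\le1$ and $\gamma\le\epsilon/1000$.

## 4 THEORETICAL ANALYSIS

We begin with the upper bound, since its main lemma is also needed for the lower bound. We then follow a value error through the chain. Complete proofs are in Appendix A.

### 4.1 CONVERGENCE OF MULTI-ROUND DRDA

At each state, (1) is a proximal iteration for the stage game, perturbed by errors from lower levels. The next lemma bounds the total error that such an iteration passes on.

**Lemma 2.** *Let $A$ be $\kappa$-conditioned. Suppose that full-support pairs $z_l$ satisfy*
$$x_l\propto x_{l-1}e^{(Ay_l+\xi_l)/\epsilon},\qquad y_l\propto y_{l-1}e^{(-A^\top x_l+\xi'_l)/\epsilon},\qquad \|\xi_l\|_\infty,\|\xi'_l\|_\infty\le e_l .$$
*Let $\psi_l=\|z_l-z^*\|_1^2+x^{*\top}Ay_l-x_l^\top Ay^*$, and let $K\ge1+D_{\rm KL}(z^*\|z_0)+\sum_{l\ge1}e_l$ be finite. Then $|x_l^\top Ay_l-x^{*\top}Ay^*|\le\kappa\psi_l$. Moreover, for some $C\le(\kappa+\epsilon+1/\epsilon)^{O(1)}$ and all $l\ge0$,*
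$$\sum_{j\ge1}\psi_j\le CK^3,\qquad \sum_{j>l}\psi_j\le CK^3\Big(\psi_l+\sum_{j>l}e_j\Big).$$

Each level thus at most cubes the accumulated error.

**Theorem 1.** *Consider a $\kappa$-conditioned zero-sum MG with horizon $T$. Let $\epsilon>0$, and let every probability in $\pi_0$ be at least $1/\mathcal K$. Then multi-round DRDA satisfies, for all $l\ge1$,*
$$\max_s\mathrm{NashConv}_s(\pi_l)\le Me^{-l/M},\qquad M=\big((\kappa+\epsilon+1/\epsilon)\,|S|\,(1+\log\mathcal K)\big)^{O(3^T)} .$$

For $T=1$, the bound is polynomial in the conditioning. The exponent $3^T$ might look like an artifact of the recursion, but its exponential growth is necessary.

### 4.2 PROPAGATION OF VALUE ERRORS

From now on, $\epsilon,\gamma\in(0,1]$ and $\pi_0$ is uniform. Every state of our games has minimax value zero, so $V_l(s_t)$ is itself the value error.

**Definition 4.** *A sequence $(X_l)_{l\ge1}$ is an **$(N,\delta)$-pulse** if $|X_l|\le41$ for all $l$, $|X_l|\ge36$ for all but at most $\delta N$ of the rounds $l\le N$, and $\sum_{l>N}|X_l|\le\delta N$.*

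**Lemma 3.** *Fix $\epsilon$, $\delta>0$, and $N_*$. For all sufficiently large $m$, the values of the seed in $\Gamma_{m,k}$ form an $(N,\delta)$-pulse for some $N\ge N_*$, and its stage gap is at least $36$ for $1\le l\le N$. The same holds for the latch in $\Gamma'_{m,k}$.*

A pulse may alternate in sign, so its effects on accumulated scores may cancel. The rectifier prevents this by approximately squaring its input.

**Lemma 4.** *Suppose that the level below a rectifier has values $X_l$ with $|X_l|\le41$. Then the rectifier has values $\gamma^2w_l$, where for all $l\ge1$ and $N\ge0$,*
$$|w_l-X_l^2/400|\le0.04,\qquad \sum_{l>N}|w_l|\le1+\sum_{l>N}|X_l| .$$

The oscillator then restores the amplitude and squares the duration.

**Lemma 5.** *Let $c=10^{-9}\gamma^{12}$. There are $\delta>0$ and $N_*$, depending only on $\epsilon$ and $\gamma$, with the following property. Suppose that the values below a rectifier form an $(N,\delta)$-pulse with $N\ge N_*$. Then the values of the oscillator above it form an $(N',\delta)$-pulse for some $N'\ge cN^2$. At this oscillator:*

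1. *the stage gap is at least $\gamma^3$ for $N\le l\le N'$;*
2. *the stage gap is at least $30$ for $3N\le l\le N'$;*
3. *the average of the first $N$ strategy pairs has stage gap at least $\gamma^3$.*

While the input lasts, both players mostly abstain. The term $\mu a(1-b^2)$ then builds a score difference of order $N$ between the unused actions $a=\pm1$. When the input ends, abstention dies out, but an imbalance of order $N$ survives. The players now cycle through the corners of matching pennies. Each rotation takes $\Omega(N)$ rounds and removes only $O(1)$ of the imbalance.

### 4.3 LOWER BOUND ON THE NUMBER OF ROUNDS

**Theorem 2.** *For every $\epsilon,\gamma\in(0,1]$, there is an $m_0$ such that the following holds for all $m\ge m_0$ and $k\ge1$. Run multi-round DRDA from the uniform policy in $\Gamma_{m,k}$, or in $\Gamma'_{m,k}$ if $\gamma=1$. Let $s_T$ be the top state. There is an $L\ge2^{2^k}$ such that:*

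1. *(Last iterate.) $\mathrm{NashConv}_{s_T}(\pi_l)\ge30$ for all $L^{2/3}\le l\le L$.*
2. *(Best iterate.) $\max_s\mathrm{NashConv}_s(\pi_l)\ge\gamma^3$ for all $1\le l\le L$.*
3. *(Average iterate.) For some $l\ge2^{2^{k-1}}$, the statewise average of $\pi_1,\dots,\pi_l$ has $\mathrm{NashConv}_{s_T}\ge\gamma^3$.*

Under a uniform initial state distribution, part 2 gives NashConv at least $\gamma^3/(2T)$ in each of the first $L$ rounds. The single family $\Gamma'_{k,k}$, with horizon $3k+1$, is hard for every fixed $\epsilon\in(0,1]$ once $k$ is large. For $\epsilon>1$, the same trajectories arise after multiplying all rewards by $\epsilon$.

To compare the two theorems, fix $\epsilon,\gamma\in(0,1]$ and sufficiently large bounds on $\kappa$ and on the number of actions. Among games with at most $2^T$ states, the worst-case number of rounds from the uniform policy until NashConv stays below $1$ is
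$$2^{2^{\Theta(T)}}.$$
Even horizons are covered by adding a trivial bottom level. This remains true for $\gamma<1$, although the seed then contributes only $O(\gamma^{T})$ to the payoff.

## 5 CONCLUSION

In finite-horizon zero-sum MGs with unique stage equilibria, multi-round DRDA converges linearly for every fixed $\epsilon$ (Theorem 1). The number of rounds can nevertheless be doubly exponential in the horizon (Theorem 2). This happens with bounded conditioning, arbitrarily strong discounting, and $\lambda<\epsilon$ (Proposition 1). DRDA discounts its scores within a round, but the base policy retains the undiscounted sum of all earlier rest-point advantages. The construction exploits that memory.

**Limitation & Future work.** Our results concern exact rounds under a fixed $\epsilon$. They do not cover truncated inner loops, annealing, or an $\epsilon$ tuned to the game. The constant $m_0$ is very large and is obtained partly by compactness, so the lower bound does not predict behavior on small benchmarks. The constant in $\log_2\log_2(\text{rounds})=\Theta(T)$ lies between $1/2$ and $\log_23$, and we have not determined it.

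## A OMITTED PROOFS

### A.1 PROOF OF LEMMA 1

*Proof.* Let $W(s)$ be player 1's best-response value minus $V^*(s)$. Let $g(s)=\max_a(Q^*(s)y)(a)-V^*(s)\ge0$. The Bellman equation gives
$$W(s)=\max_a\sum_by(b)\big(Q^*(s)(a,b)+\gamma\,\mathbb E[W(s')\mid s,a,b]\big)-V^*(s).$$
By induction, $g(s)\le W(s)\le t\max_{s'}g(s')$ for $s\in S_t$. Add the corresponding inequalities for player 2. $\square$

### A.2 PROOF OF PROPOSITION 1

*Proof.* Every reward matrix in Table 1 has value zero and a unique equilibrium. For the oscillator, the uniform distribution on $\{-1,1\}$ guarantees zero to either player, and abstaining loses $2\mu$ against it. No equilibrium therefore uses abstention, and what remains is matching pennies. The other types are immediate.

By induction, $V^*=0$ and each stage game equals its reward matrix. The seed is $40$-conditioned for every $m$, so $\kappa$ depends only on $\gamma$. By backward induction, a DA rest point plays an equilibrium of every stage game, so it is unique.

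Now take two policies $\pi,\pi'$ in $\Gamma_{m,k}$, with action values $Q,Q'$. The baselines in the advantages cancel, and a state contributes
$$(x-x')^\top(Q-Q')y'-x'^\top(Q-Q')(y-y')\le\|z-z'\|_1\|Q-Q'\|_{\max}$$
to the inner product. This contribution vanishes at level 1.

Let $\alpha_t$ be the Euclidean norm of $\pi-\pi'$ on level $t$. All action values are bounded in absolute value by $G=100/(1-\gamma)$. At the seed, the value depends only on the probability of the good action, so $|V-V'|\le40\alpha_1$. At level $t\ge2$, we have $|V-V'|\le\sqrt6G\alpha_t+\|Q-Q'\|_{\max}$. Hence at level $t$,
$$\|Q-Q'\|_{\max}\le\sqrt6G\sum_{d=1}^{t-1}\gamma^d\alpha_{t-d}.$$
A level $t\ge2$ has at most $12$ policy coordinates. By Cauchy–Schwarz, the whole inner product is at most
$$\sqrt{72}\,G\sum_{d\ge1}\gamma^d\sum_{t>d}\alpha_t\alpha_{t-d}\le\frac{900\gamma}{(1-\gamma)^2}\sum_t\alpha_t^2 .\qquad\square$$

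### A.3 PROOF OF LEMMA 2

*Proof.* The letter $C$ denotes varying constants of size $(\kappa+\epsilon+1/\epsilon)^{O(1)}$. Write
$$D_j=D_{\rm KL}(z^*\|z_j),\qquad d_j=\|z_j-z^*\|_1,\qquad \chi_j=x^{*\top}Ay_j-x_j^\top Ay^* ,$$
so that $\psi_j=d_j^2+\chi_j$. Let $\omega$ be the value of $A$. Then $\chi_j$ is the sum of the non-negative terms $x^{*\top}Ay_j-\omega$ and $\omega-x_j^\top Ay^*$. The mass of $z_j$ outside the support of $z^*$ is at most $\kappa\chi_j$. The first assertion follows from
$$x_j^\top Ay_j-\omega=(x_j-x^*)^\top A(y_j-y^*)+(x^{*\top}Ay_j-\omega)-(\omega-x_j^\top Ay^*).$$

**Step 1: Energy.** Adding (2) over the players gives
$$\epsilon\Delta D_j\le-\epsilon D_{\rm KL}(z_j\|z_{j-1})-\chi_j+4e_j.$$
Fix $l$ and set $\Lambda=D_l+\sum_{j>l}e_j$. Summation and Pinsker's inequality yield
$$\sup_{j\ge l}(D_j+d_j^2)+\sum_{j>l}\big(\|\Delta z_j\|_1^2+\chi_j\big)\le C\Lambda .\tag{4}$$
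The case $l=0$ gives $D_j\le CK$ for all $j$.

**Step 2: Coordinates on the support.** For $a$ in the support of $x^*$, define
$$\theta_j(a)=\epsilon\Big(\log\frac{x_j(a)}{x^*(a)}+D_{\rm KL}(x^*\|x_j)\Big),\qquad g_j(a)=(Ay_j)(a)-x^{*\top}Ay_j .$$
Define player 2's coordinates in the same way, using $-A^\top$. The vectors $\theta_j,g_j$ have at most $2\kappa$ coordinates, and the update gives $\|\Delta\theta_j-g_j\|_\infty\le2e_j$. Since $g_j$ is linear in $z_j$ and vanishes at $z^*$, we have $\|g_j\|\le Cd_j$ and $\|\Delta g_j\|\le C\|\Delta z_j\|_1$. We claim that
$$d_j\le C(\|g_j\|+\chi_j),\qquad \|\theta_j\|\le CKd_j,\qquad D_j\le CK\psi_j .\tag{5}$$

For the first bound, let $z'=z^*+\eta(z_j-z^*)$. For small $\eta>0$, all best responses to $z'$ lie in the support of $z^*$. Hence
$$\eta d_j\le\kappa\,\mathrm{gap}_A(z')\le\kappa\eta(2\|g_j\|_\infty+\chi_j).$$

For the other two bounds, suppose first that $d_j\le1/(2\kappa)$. Every support coordinate of $z_j$ is then at least $1/(2\kappa)$, so $\|\theta_j\|\le Cd_j$. The inequality $\log u\le u-1$ gives $D_j\le2\kappa d_j^2+\kappa\chi_j$.

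If instead $d_j>1/(2\kappa)$, it suffices to bound $D_j$ and $\|\theta_j\|$ by $CK$. The first bound was shown in Step 1. The second follows from $x^*(a)\log(1/x_j(a))\le D_j+\log\kappa$ and its analogue for player 2. This proves (5).

**Step 3: Summation by parts.** For $J>l$, let $R^2=\sum_{j=l}^Jd_j^2$. Then
$$\sum_{j=l+1}^J\|g_j\|^2\le C\Lambda+\langle g_J,\theta_J\rangle-\langle g_l,\theta_l\rangle-\sum_{j=l+1}^J\langle\Delta g_j,\theta_{j-1}\rangle\le CK\Lambda+CK\sqrt\Lambda\,R .$$
The last step uses (4), (5), and Cauchy–Schwarz. Since $\chi_j\le2\kappa$, we also have $d_j^2\le C(\|g_j\|^2+\chi_j)$. Thus $R^2\le CK\Lambda+CK\sqrt\Lambda R$, which implies $R^2\le CK^2\Lambda$.

Letting $J\to\infty$ gives $\sum_{j>l}\psi_j\le CK^2\Lambda$. For $l=0$, we have $\Lambda\le K$. For every $l$, (5) gives $\Lambda\le CK(\psi_l+\sum_{j>l}e_j)$. $\square$

### A.4 PROOF OF THEOREM 1

*Proof.* We apply Lemma 2 level by level, with $A=Q^*(s)$ and $e_l(s)=\|Q_l(s)-Q^*(s)\|_{\max}$. Define
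$$P_t(l)=\sum_{s\in S_1\cup\dots\cup S_t}\psi_l(s),\qquad U_t(l)=\sum_{j>l}P_t(j).$$
Since $|V_l(s)-V^*(s)|\le\kappa\psi_l(s)+e_l(s)$, induction gives $e_l(s)\le\kappa P_{t-1}(l)$ on $S_t$. At level $t$, we may therefore use
$$K_t=1+2\log\mathcal K+\kappa U_{t-1}(0).$$

Take $H=(\kappa+\epsilon+1/\epsilon)^{O(1)}|S|(1+\log\mathcal K)$ sufficiently large. The first sum in Lemma 2 gives $K_1\le H$ and $K_{t+1}\le HK_t^3$. Hence $K_t\le H^{(3^t-1)/2}$.

The second sum gives
$$U_t(l)\le U_{t-1}(l)+CK_t^3\big(P_t(l)+\kappa|S|U_{t-1}(l)\big).$$
By induction, $U_t(l)\le M_tP_t(l)$, where $M_0=1$ and $M_t=HK_t^3M_{t-1}$. In particular, $M_T\le H^{3^{T+1}}$.

Because $P_T(l)=U_T(l-1)-U_T(l)$, we obtain $U_T(l)\le\frac{M_T}{M_T+1}U_T(l-1)$. Consequently,
$$P_T(l)\le U_T(l-1)\le K_{T+1}e^{-(l-1)/(M_T+1)} .$$
Every stage gap is at most $\kappa\sqrt{P_T(l)}$. Lemma 1 and $T\le|S|$ complete the proof. $\square$

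### A.5 PROOF OF LEMMA 3

*Proof.* **Seed.** In round $l$, the odds of a bad action are $me^{-40l/\epsilon}$. Let $N=\lfloor\epsilon\log m/40\rfloor-1$. The odds are at least $e^{40}$ for $l\le N$, and at most $e^{-40(l-N-2)}$ for $l\ge N+2$. Both $|X_l|$ and the stage gap equal $40$ times the probability of a bad action. They are therefore at least $36$ for $l\le N$, and $\sum_{l>N}|X_l|\le90$. As $m\to\infty$, we have $N\to\infty$, so eventually $N\ge N_*$ and $90\le\delta N$.

**Latch.** The top toll has value $-f_l$, where $f_l=m/(1+e^{l/\epsilon})$. Let $F_l=\sum_{j\le l}f_j$. Both $f_1$ and $F_\infty$ are positive constant multiples of $m$. The latch continues with probability $\beta_l$, where
$$\frac{\beta_l}{1-\beta_l}=e^{(40l-F_l)/\epsilon},\qquad X_l=-40(1-\beta_l)-\beta_lf_l .$$
Set $N=\lfloor F_\infty/40\rfloor-1$ and let $m\to\infty$.

For $l\le\sqrt m$, we have $\beta_l\le e^{(40\sqrt m-f_1)/\epsilon}=o(1/m)$, so $X_l=-40+o(1)$. Also, $\sum_{l>\sqrt m}f_l=o(1)$. It follows that $|X_l|\le41$ always and that $\beta_l\le e^{-39}$ for $\sqrt m<l\le N$. For $l\ge N+2$, we have $1-\beta_l\le e^{-40(l-N-2)}$, so the tail sum is again at most $90$. The stage gap is $40(1-\beta_l)$, and the claim follows. $\square$

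### A.6 PROOF OF LEMMA 4

*Proof.* Write the mean actions as $\bar x_l=\tanh(u_l/\epsilon)$ and $\bar y_l=\tanh(v_l/\epsilon)$, with $u_0=v_0=0$. Let $h_l=\gamma X_l/200$. By (1) and (3),
$$\Delta u_l=100(\bar y_l+h_l),\qquad \Delta v_l=-100(\bar x_l-h_l).$$
The value is
$$\gamma^2w_l=100\big(\bar x_l\bar y_l+h_l\bar x_l-h_l\bar y_l\big)=100h_l^2-\Delta u_l\,\Delta v_l/100 .\tag{6}$$

Let $\nu_l=\max(|u_l|,|v_l|)$, and suppose inductively that $\nu_{l-1}\le\gamma$. Solutions of the update are fixed points of
$$(u,v)\mapsto\epsilon\Big(\operatorname{artanh}\big(h_l-\tfrac{v-v_{l-1}}{100}\big),\ \operatorname{artanh}\big(-h_l+\tfrac{u-u_{l-1}}{100}\big)\Big).$$
On $[-\gamma,\gamma]^2$, both arguments have absolute value at most $\gamma/4$. Since $|\operatorname{artanh}\eta|\le2|\eta|$ in this range, the map sends the square into itself. Brouwer's theorem and uniqueness in (1) give $\nu_l\le\gamma$.

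The fixed-point equation also gives $\nu_l\le2|h_l|+(\nu_l+\nu_{l-1})/50$. Summing over $N<l\le J$, rearranging, and letting $J\to\infty$ yields
$$\sum_{l>N}(\nu_l+\nu_{l-1})\le\gamma\Big(2+\sum_{l>N}|X_l|\Big).$$
By (6),
$$\Big|w_l-\frac{X_l^2}{400}\Big|\le\frac{(\nu_l+\nu_{l-1})^2}{100\gamma^2}\le\frac{\nu_l+\nu_{l-1}}{50\gamma}\le0.04 .$$
Both assertions follow, using $X_l^2/400\le|X_l|/9$ for the second. $\square$

### A.7 PROOF OF LEMMA 5

*Proof.* We take $\delta\le1/200$ and fix it in Step 2. Throughout, $N$ is sufficiently large in terms of $\epsilon,\gamma,\delta$. By Lemma 4:

- $-0.04\le w_l\le4.25$ for all $l$;
- $w_l\ge3.2$ for all but at most $\delta N$ rounds $l\le N$;
- $\sum_{l>N}|w_l|\le1+\delta N$.

At the oscillator,
$$Q_l(a,b)=40ab+\mu\big[(w_l-2)(b^2-a^2)+a(1-b^2)\big].$$
All entries lie in $[-40,40]$, and so do the oscillator's values $X'_l$.

Let $\bar x_l,\bar y_l$ be the mean actions and $x_l^0,y_l^0$ the abstention probabilities. Put $n_l=2-x_l^0-y_l^0$, so that $|\bar x_l|+|\bar y_l|\le n_l$. Order the actions as $(1,-1,0)$. By (1),
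$$x_l\propto\exp\big((p_l,-p_l,\sigma_l)/\epsilon\big),\qquad y_l\propto\exp\big((q_l,-q_l,\tau_l)/\epsilon\big),$$
where all scores start at zero and
$$\Delta p_l=40\bar y_l+\mu y_l^0,\qquad \Delta q_l=-40\bar x_l,\qquad \Delta\sigma_l=\mu(w_l-2),\qquad \tau_l=\sigma_l+\frac{\mu q_l}{40}.\tag{7}$$
Define the energy $E_l=|p_l|+|q_l|$.

**Step 1: The players abstain during the pulse.** Apply (2) with the comparator $z^\circ$ in which both players abstain. The sum of the two inner products is $\mu\bar x_l-\mu(w_l-2)n_l$. Hence
$$\epsilon\,\Delta D_{\rm KL}(z^\circ\|z_l)\le-\mu(w_l-3)n_l .$$
The right side is at most $-0.2\mu n_l$ when $w_l\ge3.2$, and at most $7\mu$ always. The divergence is non-negative and starts at $2\log3$. Therefore
$$\sum_{l\le N}n_l\le37\delta N+15/\mu.\tag{8}$$
With implied constants depending only on $\mu$, (7) now gives
$$p_N=\mu N+O(\delta N+1),\qquad q_N=O(\delta N+1),\qquad 0\le\sigma_N\le2.25\mu N.\tag{9}$$
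For $l\ge N$, it also gives
$$|\sigma_l-\sigma_N+2\mu(l-N)|\le\mu(1+\delta N).\tag{10}$$
In particular, $\sigma_l\le\mu(4.5N-2l)\le-\mu l/2$ for $l\ge3N$.

**Step 2: The energy survives the end of abstention.** We claim that, for sufficiently small $\delta$ and large $N$,
$$E_l\ge\mu^2N/50\qquad(N\le l\le3N).\tag{11}$$
If not, there is a sequence of counterexamples with $\delta\to0$ and $N\to\infty$. We pass to a continuous-time limit, as in the analysis of fictitious play by Harris (1998).

Interpolate the scores linearly, and divide both scores and time by $N$. The resulting functions on $[1,3]$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly to functions $p,q,\sigma,\tau$. Along a further subsequence, the strategies $z_{\lceil Nt\rceil}$ converge weak-$*$ to measurable strategies $z(t)$.

The equations for $p$ and $q$ in (7) are linear in the strategies. Together with (9) and (10), they give, almost everywhere,
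$$\dot p=40\bar y+\mu y^0,\qquad \dot q=-40\bar x,\qquad \dot\sigma=-2\mu,\qquad \tau=\sigma+\mu q/40,$$
with $p(1)=\mu$, $q(1)=0$, and $\sigma(1)\ge0$.

If an action's limiting score is not maximal at $t$, its probability tends to zero uniformly near $t$. Hence $z(t)$ is supported on maximal scores for almost every $t$. Wherever the scores and their maximum are differentiable, every maximal score has the same derivative as the maximum. Thus the non-negative Lipschitz function
$$\Phi=\max(p,-p,\sigma)-\sigma+\max(q,-q,\tau)-\tau$$
satisfies, almost everywhere,
$$\dot\Phi=\bar x\dot p-(1-x^0)\dot\sigma+\bar y\dot q-(1-y^0)\dot\tau=\mu\bar x+2\mu n\ge\mu n .$$
Since $\dot p\ge-40n$, the function $\Phi+\mu p/40$ is non-decreasing. It is therefore at least $\mu^2/40$.

Let $E=|p|+|q|$. While $\sigma\ge0$, we have $\Phi+\mu p/40\le(1+\mu/40)E$, so $E\ge\mu^2/41$. Once $\sigma<0$, we have $\sigma<|p|$ and $\tau<|q|$. Neither player then abstains, and $\dot E=\bar x\dot p+\bar y\dot q=0$.

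Hence $E\ge\mu^2/41$ on all of $[1,3]$. By uniform convergence, this contradicts the choice of counterexamples. We fix $\delta$ so that (11) holds for all large $N$.

**Step 3: The energy decays slowly.** For $l\ge3N$, both abstention probabilities are at most $e^{\sigma_l/\epsilon}\le e^{-\mu l/2}$. Let $\hat x_l=\tanh(p_l/\epsilon)$ and $\hat y_l=\tanh(q_l/\epsilon)$ be the mean actions conditional on not abstaining. Up to errors of size $O(e^{-\mu l/2})$,
$$\Delta p_l=40\hat y_l,\qquad \Delta q_l=-40\hat x_l,\qquad X'_l=40\hat x_l\hat y_l .\tag{12}$$
For large $N$, the absolute values of all these errors sum to at most $0.01$ over $l\ge3N$.

*Block estimate.* Let $\ell\ge1$ be an integer, let $l\ge3N$, and suppose that $E_l\ge200\ell$. We show that, over the rounds $l<j\le l+\ell$, the total variation of $E_j$ is at most $300$ and at most one round has $|X'_j|<36$.

Assume $|p_l|\ge100\ell$; the case $|q_l|\ge100\ell$ is symmetric. Each of $p,q$ moves by at most $41$ per round. Throughout the block, $p_j$ therefore keeps its sign and $|p_j|\ge59\ell$. This gives $1-|\hat x_j|\le2e^{-118\ell}$.

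It follows that $q_j$ moves in one direction, with steps between $39$ and $41$. At most one round has $|q_j|<19$, and every other round has $|X'_j|\ge36$. Moreover,
$$\sum_j(1-|\hat x_j|)\le1,\qquad \sum_j(1-|\hat y_j|)\le2 .$$
At most two rounds have $q_{j-1}q_j\le0$, and each changes $E$ by at most $82$. In every other round, up to the errors in (12),
$$\Delta E_j=40\,\mathrm{sgn}(p_jq_j)\big(|\hat y_j|-|\hat x_j|\big).$$
The total variation is at most $164+120+1<300$, which proves the block estimate.

Starting from (11), apply the estimate to $\lfloor\mu^2N/30000\rfloor$ consecutive blocks of length $\lfloor\mu^2N/20000\rfloor$. The energy stays at least $\mu^2N/100$, so each block satisfies the hypothesis. Since $c=10^{-9}\mu^4$, we obtain for large $N$
$$E_l\ge\mu^2N/100\qquad(3N\le l\le\lceil cN^2\rceil).\tag{13}$$

**Step 4: The output is a pulse.** By (12), the conditional strategies satisfy Lemma 2 for the matrix $A(a,b)=40ab$, with total error at most $1$. The divergence from its equilibrium is
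$$\log\cosh(p_l/\epsilon)+\log\cosh(q_l/\epsilon)\le E_l/\epsilon .$$
Applying the lemma from round $3N$ shows that $\hat x_l,\hat y_l\to0$, and hence $E_l\to0$.

Let $\ell=\lceil\sqrt N\rceil$, and let $N'+1$ be the first round after $3N$ in which the energy is below $200\ell$. By (13), $N'\ge cN^2$. The block estimate shows that at most $3N+N'/\ell+1$ rounds $l\le N'$ have $|X'_l|<36$. Applying Lemma 2 from round $N'+1$, with $K=2+200\ell/\epsilon$, gives
$$\sum_{l>N'}|X'_l|=O_\epsilon(N^{3/2}).$$
Both quantities are at most $\delta N'$ for large $N$. Hence $(X'_l)$ is an $(N',\delta)$-pulse.

**Step 5: Stage gaps.** The stage game is the oscillator's reward matrix $r$. Considering only deviations to $\pm1$ gives
$$\mathrm{gap}_r(z)\ge40|\bar x|+2\mu x^0+40|\bar y|+\mu y^0 .\tag{14}$$
For $N\le l\le N'$, we have $E_l\ge200$, so $|\hat x_l|\ge0.99$ or $|\hat y_l|\ge0.99$. In the first case, (14) is at least $39(1-x_l^0)+\mu x_l^0$. In the second, the same holds with $y_l^0$. This is always at least $\mu$, and it is at least $30$ for $l\ge3N$.

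Finally, (8) shows that the average of $x_1^0,\dots,x_N^0$ is at least $1/2$. By (14), the averaged pair has gap at least $\mu$. $\square$

### A.8 PROOF OF THEOREM 2

*Proof.* Take $\delta$, $N_*$, and $c$ from Lemma 5. Enlarge $N_*$ so that $cN_*\ge2$ and $3N\le(cN^2)^{2/3}$ for all $N\ge N_*$. By Lemma 3, for all $m\ge m_0(\epsilon,\gamma)$, the seed or latch emits an $(N_0,\delta)$-pulse with $N_0\ge N_*$.

The iterates at a level do not depend on higher levels, so Lemma 5 applies to each pair in turn. The $j$-th oscillator emits an $(N_j,\delta)$-pulse with $N_j\ge cN_{j-1}^2$. Therefore
$$N_j\ge cN_j\ge(cN_0)^{2^j}\ge2^{2^j}.$$

Set $L=N_k$. The top oscillator has stage gap at least $30$ on $[3N_{k-1},L]$, and this interval contains $[L^{2/3},L]$.

The seed or latch has stage gap at least $36$ on $[1,N_0]$. The $j$-th oscillator has stage gap at least $\gamma^3$ on $[N_{j-1},N_j]$. These intervals cover $[1,L]$.

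At the top oscillator, the average of the first $N_{k-1}$ strategy pairs has stage gap at least $\gamma^3$. Lemma 1 converts these three statements into the claimed bounds on NashConv. $\square$
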